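\documentclass[aps,pra,10pt,twocolumn,letterpaper]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle#2|}

\allowdisplaybreaks

\begin{document}

\title{BQP-completeness of Fermi--Dirac neurons from a clock with one weak link}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Fermi--Dirac neuron has expected output $\Tr[\tanh(H/T)\rho]$, where $H$ is a
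local Hamiltonian, $T$ is a temperature, and $\rho$ is an input state. He, Liu,
and Wilde recently proved that estimating this number is BQP-complete for
5-local Hamiltonians, even when the computation is encoded in $H$ alone. Their
reduction rests on the spectral gap of the Feynman--Kitaev Hamiltonian and on
perturbation theory for its ground state. Here, we give a short proof that needs
neither. We weaken the first link of Feynman's clock and attach the output
observable to its last site. One matrix--vector product then shows that the sign
of the energy of the initial state is, with high probability, the answer of the
computation. The Hamiltonian is 4-local, the input is the all-zero state, and the
promise gap is constant. Containment in BQP follows by repeating one Hadamard
test. A brief additional argument lowers the locality to two.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

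\subsection{Background and motivation}

A basic question about any model of quantum machine learning is whether a
classical computer can evaluate it. We consider this question for Fermi--Dirac
machines, which originate in semidefinite optimization~\cite{LW} and were
developed into a model of quantum neurons by He, Liu, and
Wilde~\cite{HLW,HLW2}. Such a neuron is specified by a local Hamiltonian $H$ and
a temperature $T>0$. On an input state $\rho$, its expected output is
\begin{equation}
\Tr[g_T(H)\rho],\qquad g_T(x)\coloneqq\tanh(x/T).
\label{eq:output}
\end{equation}

The main complexity result of~\cite{HLW}, Theorem~11 there, states that
estimating~\eqref{eq:output} is BQP-complete. Its proof follows the hardness proof
for the guided local Hamiltonian problem~\cite{Cade}. A circuit is padded with
a long idle period and encoded in Kitaev's Hamiltonian~\cite{KSV}. A bound on
the spectral gap and a perturbative estimate from~\cite{Cade} locate the ground
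state, and the spectrum is shifted so that the sign of the ground energy gives
the answer. Containment in BQP is obtained from an integral formula for the
derivative of the matrix function $\tanh$.

The quantity~\eqref{eq:output}, however, depends only on the distribution of
the energy in the state $\rho$. It is enough to control this one distribution,
and doing so turns out to be much easier than locating a ground state.

\subsection{A clock with one weak link}
\label{sec:idea}

The mechanism is already visible on three sites. For $s\in\{-1,+1\}$ and small
$\varepsilon>0$,
\begin{equation}
\begin{pmatrix}0&\varepsilon&0\\ \varepsilon&0&-1\\ 0&-1&s\end{pmatrix}
\begin{pmatrix}1\\ s\varepsilon\\ \varepsilon\end{pmatrix}
=s\varepsilon^{2}\begin{pmatrix}1\\0\\0\end{pmatrix}.
\label{eq:toy}
\end{equation}
The vector on the left is close to the first basis vector. That basis vector is
therefore an approximate eigenvector of the \emph{inverse} matrix, and its energy
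is concentrated near $s\varepsilon^2$. In particular, its energy usually has
the sign $s$ that was placed at the far end of the path.

The same cancellation occurs on a path with any even number of links. We take
this path to be Feynman's clock~\cite{Feynman} for a quantum circuit, and we let
the output qubit of the circuit supply the sign $s$.

\subsection{Summary of contributions}

Our main contribution is an elementary proof of \cite[Theorem~11]{HLW}. The
hardness part consists of the general form of~\eqref{eq:toy} and one inequality
(Lemma~\ref{lem:sign}). It involves no penalty terms, idle period, spectral gap,
or perturbation theory, and no eigenvalue of the Hamiltonian is ever computed.
The containment part uses only that $g_T$ is bounded and Lipschitz. Beyond linear
algebra and Chebyshev's inequality, we rely on error reduction for BQP and on
Hamiltonian simulation, both of which are also used in~\cite{HLW}.

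The proof gives somewhat more than the original. The locality is four rather
than five, and the input is the all-zero state rather than a superposition of
clock states. Separately, we show that the same lemma yields locality two.

\subsection{Paper organization}

Section~\ref{sec:main} states the problem and the theorem, whose complete proof
is in Appendix~\ref{app:main}. Section~\ref{sec:connections} relates the proof
to earlier work. Section~\ref{sec:two} treats 2-local Hamiltonians, and
Section~\ref{sec:conclusion} concludes with open questions.

\section{Complexity of Fermi--Dirac neurons}
\label{sec:main}

The following promise problem is \cite[Problem~1]{HLW}. As usual, BQP denotes a
class of promise problems.

\begin{problem}
\label{prob:FD}
An instance consists of Hermitian operators $H_1,\ldots,H_J$, each of norm at
most one and acting on at most $k$ qubits, a circuit that prepares a state
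$\rho$, a temperature $T>0$, and thresholds $-1\leq\beta<\alpha\leq1$. With
$H\coloneqq\sum_jH_j$, the task is to distinguish the two promised cases
\begin{align}
\text{YES}:\quad&\Tr[g_T(H)\rho]\geq\alpha,\\
\text{NO}:\quad&\Tr[g_T(H)\rho]\leq\beta.
\end{align}
\end{problem}

We write $n$ for the bit length of an instance.

\begin{thm}
\label{thm:main}
For every fixed $k\geq4$, Problem~\ref{prob:FD} with $T\geq1/\poly(n)$ and
$\alpha-\beta\geq1/\poly(n)$ is BQP-complete under polynomial-time many-one
reductions. It remains BQP-hard when $\rho$ is the all-zero state and
$\alpha=-\beta=0.98$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For containment, we measure the energy approximately and apply $g_T$ to the
outcome. For hardness, we encode a circuit of $L$ gates in a clock whose links
have weights $\varepsilon,-1,+1,\ldots,-1$. The alternating signs produce the
cancellation seen in~\eqref{eq:toy}, for a vector at distance
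$\varepsilon\sqrt L$ from the initial state. We can thus take $\varepsilon$ of
order $1/\sqrt{L}$, and a temperature of order $\varepsilon^2$ then resolves the
sign of the energy.

\begin{rem}
The restriction on $\rho$ is what gives the hardness statement its content. If
$\rho$ may be the final state of the circuit being simulated, then hardness is
immediate, with $H$ a Pauli operator on the output qubit. The proof
in~\cite{HLW} establishes more: its state does not depend on the gates of the
circuit, and its thresholds are $\pm0.98$. Theorem~\ref{thm:main} retains both
properties.
\end{rem}

\section{Connections with earlier clock constructions}
\label{sec:connections}

The closest construction to ours is due to Janzing and Wocjan~\cite{JW}, who
built on work of Wocjan and Zhang~\cite{WZ}. They also use a clock without
penalty terms and read the answer from the energy distribution of a basis state.
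Their clock is a uniform cycle of odd length $M$, on which the circuit is run,
the output is marked by a sign, and the circuit is undone. The cycle is then
diagonalized. Cifuentes \emph{et al.}~\cite{Cifuentes} extended this method to
general matrix functions. For $g_T$, the resulting signal is at most
\begin{equation}
\left|\frac1M\sum_{\ell=0}^{M-1}g_T\!\left(\cos\frac{2\pi\ell}{M}\right)\right|
\leq\frac4M
\end{equation}
at every temperature, because $g_T(\cos\vartheta)$ has mean zero and total
variation at most four over a period. That reduction therefore does not give
constant thresholds. Our path can be viewed as their cycle folded in half, with
the first link weakened. This change brings the signal close to one and makes the
diagonalization unnecessary.

Weighted clocks are themselves well known. They have been used to bias history
states~\cite{BC,CLN}, and Montanaro and Shao~\cite{MS} derive weights from
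approximation theory to prove hardness of estimating entries of matrix
functions. A weakly attached starting vertex appears in quantum algorithms for
formula evaluation~\cite{ACRSZ} and in quantum state transfer (see,
e.g.,~\cite{KT}). Lemma~\ref{lem:sign} is in the spirit of the effective
spectral gap lemma~\cite{LMRSS}, in which one explicit vector also takes the place
of a bound on the spectrum. What we add is the use of these ideas to fix the
\emph{sign} of the energy, through the identity~\eqref{eq:key} below.

Our containment argument is standard. It is the strategy of~\cite{JW}, carried
out with the most basic form of Kitaev's eigenvalue
measurement~\cite{Kitaev95}.

\section{Lagniappe: Two-local Hamiltonians}
\label{sec:two}

Although it is not needed for Theorem~\ref{thm:main}, the locality can be lowered
further at little cost.

\begin{thm}
\label{thm:two}
Both assertions of Theorem~\ref{thm:main} hold for every fixed $k\geq2$.
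\end{thm}

\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

We save one qubit per term by using an entangling gate that is a sum of one-qubit
operators. We save another by a device of Kempe and Regev~\cite{KR}, in which the
clock advances by single bit flips and invalid clock strings are penalized. Other
2-local clock constructions appear in~\cite{KKR,Nagaj}, and 2-local hardness of
the guided local Hamiltonian problem was obtained with perturbative gadgets
in~\cite{Cade,Waite}.

For the all-zero input, locality two is optimal unless BQP equals BPP. Indeed,
if $k=1$, then the energy is a sum of independent random variables, one for each
qubit, and it can be sampled classically.

\section{Conclusion}
\label{sec:conclusion}

We have given an elementary proof that evaluating a Fermi--Dirac neuron is
BQP-complete. The simplification comes from working with the energy distribution
of the input state, in the middle of the spectrum. For the same reason, our proof
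says nothing about ground states and does not replace the results
of~\cite{Cade}.

Two questions seem natural. Our 4-local reduction works at a temperature of order
$1/L$ for a circuit of $L$ gates, whereas the 2-local one uses order $1/L^4$. Can
this loss be avoided? It would also be interesting to find an equally short proof
for nearest-neighbor Hamiltonians on a lattice.

\appendix
\clearpage
\onecolumngrid

\section{Proof of Theorem~\ref{thm:main} (BQP-completeness)}
\label{app:main}

\subsection{Containment in BQP}
\label{app:containment}

Set $\gamma\coloneqq\alpha-\beta$ and $W\coloneqq e^{iH/J}$, and note that
$\|H/J\|\leq1$. In a \emph{Hadamard test}, we prepare a control qubit in the state
$(\ket0-i\ket1)/\sqrt2$, apply controlled-$W$, and measure $\sigma_X$ on the
control. The outcome $b\in\{-1,+1\}$ has Kraus operator $K_b=(I-ibW)/2$, so that
$K_b^\dagger K_b=(I+b\sin(H/J))/2$.

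\begin{alg}
\label{alg:main}
Set $N\coloneqq\lceil(16J/(\gamma T))^2\rceil$ and
$R\coloneqq\lceil160/\gamma^2\rceil$.
\begin{enumerate}
\item Prepare one copy of $\rho$, and perform $N$ successive Hadamard tests on it.
\item Let $Y$ be the mean of the outcomes, clipped to $[-\sin1,\sin1]$, and set
$Z\coloneqq g_T(J\arcsin Y)$.
\item Run Steps 1 and 2 a total of $R$ times, and compute the mean of the values
$Z$ to within $\gamma/16$. Accept if and only if the result exceeds
$(\alpha+\beta)/2$.
\end{enumerate}
\end{alg}

The Kraus operators are functions of $H$. The outcomes in Step~1 are therefore
distributed as if we first measured $H$ on $\rho$, obtaining $E$, and then drew $N$
independent signs of mean $\sin(E/J)$. Clipping only moves their mean closer to
$\sin(E/J)$. Since $g_T$ is $(1/T)$-Lipschitz and $\arcsin$ is $2$-Lipschitz on
$[-\sin1,\sin1]$,
\begin{equation}
\bigl|\mathbb E[Z]-\Tr[g_T(H)\rho]\bigr|
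\leq\frac{2J}{T}\,\mathbb E\bigl|Y-\sin(E/J)\bigr|
\leq\frac{2J}{T\sqrt N}\leq\frac\gamma8 .
\end{equation}
As $|Z|\leq1$, Chebyshev's inequality puts the mean in Step~3 within $\gamma/4$ of
$\mathbb E[Z]$, except with probability at most $1/10$. The three errors sum to
less than $\gamma/2$, so the answer is correct with probability at least $9/10$.

It remains to implement controlled-$W$, which is the evolution for time $1/J$
under the $(k+1)$-local Hamiltonian $\kb11\otimes H$. We use Hamiltonian
simulation in its textbook form~\cite{Lloyd,NC}: for a sum of terms of constant
locality and norm at most one, the evolution for a time of magnitude at most one can
be implemented to operator-norm error $\xi$, up to a global phase, in time
polynomial in $1/\xi$ and the length of the description. Taking $\xi=1/(10NR)$
changes the acceptance probability by at most $2NR\xi=1/5$. The algorithm then runs
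in polynomial time and errs with probability at most $3/10<1/3$.

\subsection{A criterion for the sign of the energy}

\begin{lem}
\label{lem:sign}
Let $A$ be a Hermitian matrix, let $\ket\psi$ be a unit vector, and let
$\lambda,T>0$. If the vectors $\ket w$ and $\ket r$ satisfy
$A(\ket\psi+\ket w)=\lambda\ket\psi+\ket r$, then
\begin{equation}
\bra\psi g_T(A)\ket\psi\geq
g_T(\lambda/2)-2\left(\|w\|+\frac{2\|r\|}{\lambda}\right)^{2}.
\label{eq:lemma}
\end{equation}
\end{lem}

\begin{proof}
Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalues $E\leq\lambda/2$.
Each such eigenvalue satisfies $\lambda-E\geq|E|$ and $\lambda-E\geq\lambda/2$.
Hence, on the range of $\Pi$, we have $\|(\lambda-A)^{-1}A\|\leq1$ and
$\|(\lambda-A)^{-1}\|\leq2/\lambda$. The hypothesis gives
$(\lambda-A)\Pi\ket\psi=A\Pi\ket w-\Pi\ket r$, and so
$\|\Pi\ket\psi\|\leq\|w\|+2\|r\|/\lambda$. Finally,
$g_T(A)\geq g_T(\lambda/2)I-2\Pi$, because $g_T$ is increasing and $|g_T|\leq1$.
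\end{proof}

\subsection{BQP-hardness}
\label{app:hardness}

\emph{The circuit.} Let $x$ be an instance of a problem in BQP, and set $s=+1$ if it
is a YES instance and $s=-1$ if it is a NO instance. The sign $s$ is used only in the
analysis. From $x$ we can compute a circuit $U_L\cdots U_1$ on $m$ qubits, with
input $\ket{0^m}$, whose first qubit gives the wrong answer with probability
$\delta$. We use the Hadamard, $\diag(1,e^{i\pi/4})$, and controlled-$Z$ gates, and
we pad with identity gates so that $L$ is an even square. Under majority voting,
$\delta$ decays exponentially in the number of repetitions while $L$ grows
polynomially, so we may assume that
\begin{equation}
L\delta\leq10^{-8}.
\label{eq:delta}
\end{equation}
Let $S\coloneqq\kb11-\kb00$ act on the first qubit.

\emph{The Hamiltonian.} Add clock qubits labeled $0,\ldots,L$. Set
$\varepsilon\coloneqq1/(20\sqrt L)$ and $T\coloneqq\varepsilon^2/6$, and define
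\begin{equation}
H\coloneqq\sum_{t=1}^{L}a_t\Bigl(U_t\otimes\kb{01}{10}_{t-1,t}
+U_t^\dagger\otimes\kb{10}{01}_{t-1,t}\Bigr)+S\otimes\kb11_L,
\qquad(a_1,\ldots,a_L)\coloneqq(\varepsilon,-1,+1,\ldots,-1).
\label{eq:H}
\end{equation}
Each of these $L+1$ terms acts on at most four qubits and has norm at most one.

Let $\ket t_C$ be the clock string with a single $1$ in position $t$. The vectors
$\ket{\psi_t}\coloneqq U_t\cdots U_1\ket{0^m}\otimes\ket t_C$, for
$0\leq t\leq L$, are orthonormal, and
\begin{equation}
H\ket{\psi_0}=a_1\ket{\psi_1},\qquad
H\ket{\psi_t}=a_t\ket{\psi_{t-1}}+a_{t+1}\ket{\psi_{t+1}}\quad(0<t<L),\qquad
H\ket{\psi_L}=a_L\ket{\psi_{L-1}}+s\ket{\psi_L}+\ket e.
\label{eq:action}
\end{equation}
Here $\ket e\coloneqq(S-s)\ket{\psi_L}$ is $-2s$ times the component of
$\ket{\psi_L}$ that gives the wrong answer, so that $\|e\|=2\sqrt\delta$.

\emph{The identity.} Let
$\ket w\coloneqq\varepsilon\sum_{t=1}^{L}s^t\ket{\psi_t}$, which has norm
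$\varepsilon\sqrt L$. We claim that
\begin{equation}
H\bigl(\ket{\psi_0}+\ket w\bigr)=s\varepsilon^2\ket{\psi_0}+\varepsilon\ket e.
\label{eq:key}
\end{equation}
To check this, expand the left-hand side by~\eqref{eq:action}. The coefficient of
$\ket{\psi_0}$ is $a_1\varepsilon s=s\varepsilon^2$, and that of $\ket e$ is
$\varepsilon s^L=\varepsilon$. Because $s^2=1$, the remaining coefficients are
\begin{equation}
\ket{\psi_1}:\ a_1+\varepsilon a_2=0,\qquad
\ket{\psi_t}:\ \varepsilon s^{t-1}(a_t+a_{t+1})=0\quad(1<t<L),\qquad
\ket{\psi_L}:\ \varepsilon s^{L-1}(a_L+1)=0.
\end{equation}

\emph{The output.} By~\eqref{eq:key}, Lemma~\ref{lem:sign} applies with $A=sH$,
$\ket\psi=\ket{\psi_0}$, $\lambda=\varepsilon^2$, and $\ket r=s\varepsilon\ket e$.
By~\eqref{eq:delta},
\begin{equation}
\|w\|+\frac{2\|r\|}{\lambda}=\varepsilon\sqrt L+\frac{4\sqrt\delta}{\varepsilon}
=\frac1{20}+80\sqrt{L\delta}<0.06.
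\label{eq:budget}
\end{equation}
Since $g_T$ is odd, we conclude that
\begin{equation}
s\,\bra{\psi_0}g_T(H)\ket{\psi_0}=\bra{\psi_0}g_T(sH)\ket{\psi_0}
\geq\tanh3-2(0.06)^2>0.98.
\end{equation}
Thus $H$, $\rho=\kb{\psi_0}{\psi_0}$, $T$, and $\alpha=-\beta=0.98$ form an instance
of Problem~\ref{prob:FD} with the same answer as $x$. The instance is computable
from $x$ in polynomial time, and $T=1/(2400L)\geq1/(2400n)$. Exchanging the labels
$0$ and $1$ on clock qubit $0$ turns $\ket{\psi_0}$ into the all-zero state. This
completes the proof of Theorem~\ref{thm:main}.\qed

\begin{rem}
The entries of~\eqref{eq:H} lie in $\mathbb Q(e^{i\pi/4})$ and can be written down
exactly. If binary fractions are required, round the terms so that $H$ changes by
at most $\varepsilon^2/1000$ in norm. The change is absorbed in $\ket r$,
and the bound $0.06$ in~\eqref{eq:budget} still holds. Halving $H$ and $T$ then
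restores the bound on the norms of the terms.
\end{rem}

\section{Proof of Theorem~\ref{thm:two} (two-local Hamiltonians)}
\label{app:two}

Appendix~\ref{app:containment} applies to every fixed $k$, so only hardness needs
proof. We make two changes to Appendix~\ref{app:hardness}.

First, the unitary
\begin{equation}
G\coloneqq\frac{\sigma_Z\otimes I+i\,I\otimes\sigma_Z}{1+i}=\diag(1,-i,i,-1)
\end{equation}
is a sum of two one-qubit operators, and controlled-$Z$ equals
$G\,(\diag(1,-i)\otimes\diag(1,i))$. We may therefore assume that every $U_t$ is
either a one-qubit gate or $G$, with $L$ an even square and~\eqref{eq:delta} in
force.

Second, we use clock qubits $1,\ldots,L$ and the strings
$\ket t_C\coloneqq\ket{1^t0^{L-t}}$. Define $\varepsilon$, $T$, $a_t$,
$\ket{\psi_t}$, $\ket e$, and $\ket w$ as before, so that $\ket{\psi_0}$ is the
all-zero state. Set $\Delta\coloneqq10^6L^3$ and $H'\coloneqq V+\Delta D$, where
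\begin{equation}
V\coloneqq\sum_{t=1}^{L}a_t\Bigl(U_t\otimes\kb10_t+U_t^\dagger\otimes\kb01_t\Bigr)
+S\otimes\kb11_L,
\qquad
D\coloneqq\sum_{t=1}^{L-1}\kb{01}{01}_{t,t+1}.
\end{equation}
After each $G$ is split into its two summands, $H'$ is a sum of 2-local terms of
norm at most $\Delta$.

Let $P$ project onto $\ker D$, the subspace in which the clock is supported on the
strings $\ket t_C$. Flipping bit $j$ of $\ket t_C$ gives another such string exactly
when $j=t$ or $j=t+1$. Hence~\eqref{eq:action} holds with $PV$ in place of $H$, and
therefore so does~\eqref{eq:key}.

Put $\ket v\coloneqq\ket{\psi_0}+\ket w$ and
$\ket u\coloneqq-\Delta^{-1}D^{+}V\ket v$, where $D^+$ is the pseudoinverse of $D$.
Then $D\ket v=0$ and $\Delta D\ket u=-(I-P)V\ket v$, which gives
\begin{equation}
H'\bigl(\ket{\psi_0}+\ket w+\ket u\bigr)=PV\ket v+V\ket u
=s\varepsilon^2\ket{\psi_0}+\varepsilon\ket e+V\ket u .
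\end{equation}
The eigenvalues of $D$ are integers, so $\|D^+\|\leq1$. Together with
$\|V\|\leq2L$ and $\|v\|\leq2$, this yields $\|u\|\leq4L/\Delta$ and
$\|V\ket u\|\leq8L^2/\Delta$.

Now apply Lemma~\ref{lem:sign} to $sH'$, with $\ket w+\ket u$ in place of $\ket w$
and with $\ket r=s(\varepsilon\ket e+V\ket u)$. The quantity in~\eqref{eq:budget}
grows by at most
\begin{equation}
\|u\|+\frac{2\|V\ket u\|}{\varepsilon^2}\leq\frac{4L+6400L^3}{\Delta}<0.01,
\end{equation}
and so $s\,\bra{\psi_0}g_T(H')\ket{\psi_0}\geq\tanh3-2(0.07)^2>0.98$. Dividing both
$H'$ and $T$ by $\Delta$ leaves $g_T(H')$ unchanged. The terms then have norm at
most one and the temperature is of order $1/L^4$, as required.\qed

\end{document}
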